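# Approximate kernels as features: On precision, margins, and low-dimensional mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcan, Blum and Vempala showed that a black-box kernel of margin γ, together with unlabeled data, can be turned efficiently into $O(\frac1{\gamma^2}\log\frac1{\varepsilon\delta})$ features that, with probability $1-\delta$, have error ε at margin γ/4. Their construction needs exact values of a positive semidefinite function. We ask how accurate the black box really has to be. Suppose that every value may be off by τ, adversarially, so that the function available to us need not be a kernel. For τ up to any constant fraction of $\gamma^2/2$, we efficiently construct $O(\frac1{\gamma^2}\log\frac1\varepsilon)$ features with error ε at margin Ω(γ). The constant 1/2 cannot be increased. For small γ and $\tau=\gamma^2/2+O(\gamma^4)$, any method that does not use labels needs $\varepsilon^{-\Omega(1)}$ features, whatever its running time and sample size. Our result also strengthens the original theorem for exact kernels: with the same order of sample size, the dimension no longer depends on δ, and the margin is $(1-\eta)\gamma$ for any fixed η > 0.

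## 1. Introduction

A kernel under which data has a large margin can be replaced by a short list of explicit features. Random projection shows that such features exist (Arriaga and Vempala, 1999), and Balcan, Blum and Vempala (2006), henceforth BBV, showed how to find them. Their main theorem starts from a program for a kernel $K$ of margin γ and from $O(\frac1\varepsilon[\frac1{\gamma^2}+\ln\frac1\delta])$ unlabeled examples. In time polynomial in $1/\gamma$, $1/\varepsilon$ and $1/\delta$, it produces $O(\frac1{\gamma^2}\log\frac1{\varepsilon\delta})$ features that, with probability $1-\delta$, admit a separator of error ε at margin γ/4.

The construction factors and inverts a kernel matrix, so it relies on the program being exact. A program that rounds its output, truncates a series, or computes a similarity that is only close to a kernel is not covered. Matrix perturbation bounds are of limited help. Errors of size τ in an $M\times M$ matrix can have operator norm $\tau M$, and here $M$ grows like $1/\varepsilon$.

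In this paper we assume only a function $\tilde K$ with $|\tilde K(x,y)-K(x,y)|\le\tau$ for all $x,y$. Our main result, Theorem 3, is that whenever $\tau<\gamma^2/2$, one can construct in polynomial time a mapping with error ε,

$$\text{dimension } O\Big(\frac1{\bar\gamma^2}\log\frac1\varepsilon\Big)\quad\text{and margin }(1-\eta)\bar\gamma,\qquad\text{where }\bar\gamma=\gamma-\frac{2\tau}{\gamma}$$

and η > 0 is any constant. The required accuracy does not depend on ε, and the dimension does not depend on δ.

For τ = 0 we use the same number of examples as BBV, up to a constant, so the result contains their theorem. For τ > 0 we use more, by a factor of $1/\varepsilon$ when $\bar\gamma=\Omega(\gamma)$. This factor can be reduced to $\varepsilon^{-\zeta}$ for any fixed ζ > 0 at the cost of constant factors in the dimension and margin. It can be made polylogarithmic at the cost of logarithmic factors.

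The mapping has a geometric description. Fix some reference points and represent $x$ by its vector of similarities to them. For an exact kernel, all these vectors lie in an ellipsoid determined by the kernel matrix of the reference points. Transforming that ellipsoid into a ball gives features with a large margin. With errors, the matrix no longer determines the ellipsoid, so we *learn* an ellipsoid from further unlabeled data. To map a new point, we move each of its similarities by at most τ so as to enter the ellipsoid, and then transform.

One might expect the true limit on τ to be $\gamma^2$, since this is where $\tilde K$ ceases to carry information about the target. We show that an exponential jump occurs at half that value. For a fixed small γ the situation is as follows.

| Error in the kernel | Number of features |
|---|---|
| $\tau<\gamma^2/2$ | $O(\log\frac1\varepsilon)$ suffice (Theorem 3) |
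| $\gamma^2/2+O(\gamma^4)\le\tau<\gamma^2$ | $\varepsilon^{-\Theta(1)}$ are needed and suffice (Theorem 4, Corollary 1) |
| $\tau\ge\gamma^2$ | no bound in terms of γ and ε exists (Section 5) |

### 1.1. Relation to similarity functions and random projection

BBV asked for guarantees for similarity functions that are not kernels. The resulting theory (Balcan and Blum, 2006; Srebro, 2007; Balcan, Blum and Srebro, 2008) uses one feature per reference point. Applied to a large-margin kernel, it gives dimension polynomial in $1/\varepsilon$. Corollary 1 below is of this type, and Theorem 3 improves its dependence on ε exponentially.

Fitting a positive semidefinite matrix to noisy similarities is an established idea (Lu et al., 2005; Luss and d'Aspremont, 2008), and Lu et al. also place new points by convex programming. There are Nyström methods for indefinite matrices as well (Oglic and Gärtner, 2018; Chen et al., 2026). We know of no earlier guarantee of dimension logarithmic in $1/\varepsilon$ under arbitrary errors whose size is independent of ε. McVay et al. (2022) show that separability survives a linear compression that distorts inner products by less than $\gamma^2$. There the perturbed function is again a kernel, and its features are given.

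The usual analysis of random projection treats one point at a time (Shi et al., 2012; Kamath et al., 2020). Bandeira et al. (2014) and Kabán and Durrant (2017) instead bound the dimension by a Gaussian width of the data, plus a term that depends on δ. Lemma 3 applies this idea to the reduced convex hulls of Bennett and Bredensteiner (2000). Lemma 4 then removes δ by testing projections on unlabeled data.

### 1.2. Interpretation

A similarity function that is known to be near a good kernel is nearly as useful for generating features as the kernel itself, although that kernel cannot be identified. In particular, $2\log_2(1/\gamma)+O(1)$ bits of each kernel value are enough, however small the desired error rate.

### 1.3. Outline of this paper

Section 2 fixes the model. Section 3 gives two mappings of dimension polynomial in $1/\varepsilon$, the second of which keeps a large margin. Section 4 reduces the dimension and proves the main theorem. Section 5 proves the lower bound, and Section 6 lists what remains open.

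## 2. Notation and definitions

Examples come from a distribution $D$ on $X$ and are labeled by $c:X\to\{-1,1\}$. We write $P$ for the labeled distribution and $F(P)$ for its image under a mapping $F$. The *mass* of a set is its probability under $D$. All sets and functions are assumed measurable.

Let $V$ map $X$ into the unit ball of a Hilbert space, and let σ > 0. We say that $V$ has *margin σ on* $G\subseteq X$ if some $v$ with $\|v\|\le1$ satisfies
$$c(x)\,v\cdot V(x)\ge\sigma\qquad\text{for all }x\in G.$$
We add "*up to mass ε*" if a subset of $G$ of mass at most ε is excepted. When $G$ has mass 1, we then say that $V(P)$ has *error at most ε at margin σ*. Since both vectors have length at most 1, this implies the same statement for the angular margin used by BBV. When we speak of separability without a margin, points on the hyperplane count as errors.

The kernel is $K(x,y)=\phi(x)\cdot\phi(y)$, where $\|\phi(x)\|\le1$. We say that $P$ has margin γ under $K$ if φ has margin γ on a set of mass 1. The setting of BBV reduces to this one on dividing $K(x,y)$ by $\sqrt{K(x,x)K(y,y)}$.

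Our procedures are given γ, τ, parameters $\varepsilon,\delta\in(0,\frac12]$, unlabeled examples, and a black box $\tilde K$ with $|\tilde K-K|\le\tau$ everywhere. Symmetrizing and clipping do not increase the error, so we assume that $\tilde K$ is symmetric with values in $[-1,1]$. When $\tau<\gamma^2/2$ we put
$$\rho=\gamma^2-2\tau,\qquad\bar\gamma=\rho/\gamma .$$
Throughout, $\eta\in(0,\frac12]$ is a constant. Hidden constants and the degrees of polynomial running times may depend on it. Real arithmetic and Gaussian sampling have unit cost.

We will use the following form of the Chernoff bound.

**(C)** If each of $M\ge\frac8p[k+\ln\frac1\delta]$ trials succeeds with probability at least $p$ given the past, then with probability at least $1-\delta$ more than $k$ trials succeed.

## 3. Two preliminary mappings

Given reference points $x_1,\dots,x_M$, let
$$F_1(x)=(\tilde K(x,x_1),\dots,\tilde K(x,x_M)),\qquad H=(\tilde K(x_i,x_j))_{i,j}.$$
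We first show that there is a sparse separator for $F_1$ with some room to spare.

**Lemma 1.** *Suppose φ has margin γ on $G$. Let $0\le a<\gamma^2-\tau$, let $b>0$, and put $k=\frac{2b+1}{\gamma^2-\tau-a}$. Draw $M\ge\frac8\varepsilon[k+\ln\frac1\delta]$ reference points from $D$. With probability at least $1-\delta$ there is a vector $\mu\in\{-1,0,1\}^M$, supported on $t\le k$ reference points that lie in $G$, such that*
$$\mu^TH\mu\le at^2+(2b+1)t$$
*and $c(x)\,\mu\cdot F_1(x)\ge at+b$ for all $x\in G$ outside a set of mass at most ε.*

*Remark 1.* The proof is the perceptron argument (Novikoff, 1962; Freund and Schapire, 1999) with a growing threshold, a device also used by Panagiotakopoulos and Tsampouka (2011). It uses labels only to show that μ exists.

**Proof** Start with μ = 0, and let $t$ be the current number of nonzero entries. Call $x\in G$ a *violator* if $c(x)\,\mu\cdot F_1(x)<at+b$. If the violators have mass at most ε, stop. Otherwise read the next point $x_i$, and set $\mu_i=c(x_i)$ if it is a violator.

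An update increases $\mu^TH\mu$ by at most $2(at+b)+1$. Hence $\mu^TH\mu\le at^2+(2b+1)t$ at all times. The margin assumption gives $\|\sum_i\mu_i\phi(x_i)\|\ge\gamma t$, and so $\mu^TH\mu\ge(\gamma^2-\tau)t^2$. Together these bounds give $t\le k$.

Until the process stops, each point causes an update with conditional probability greater than ε. Apply (C), counting every trial after stopping as a success. Since there are at most $k$ updates, the process stops with probability at least $1-\delta$. □

Taking $a=0$ and $b=1$ shows that $F_1$ preserves approximate separability.

**Corollary 1.** *If $P$ has margin γ under $K$ and $\tau<\gamma^2$, then for $M\ge\frac8\varepsilon[\frac3{\gamma^2-\tau}+\ln\frac1\delta]$, with probability at least $1-\delta$, $F_1(P)$ is separable with error at most ε.*

For $\tau<\gamma^2/2$ we can afford to perturb the similarities a second time.

**Corollary 2.** *Suppose $\tau<\gamma^2/2$, φ has margin γ on $G$, and $M\ge\frac8\varepsilon[\frac3{\eta^2\rho}+\ln\frac1\delta]$. With probability at least $1-\delta$ there is an $\alpha\in\mathbb R^M$, supported on reference points in $G$, such that*
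$$\alpha^TH\alpha+\tau\|\alpha\|_1^2+\|\alpha\|_2^2\le1\tag{1}$$
*and, for all $x\in G$ outside a set of mass at most ε,*
$$c(x)\,\alpha\cdot F_1(x)-\tau\|\alpha\|_1\ge(1-\eta)\bar\gamma.\tag{2}$$
*Moreover, α is determined by a vector in $\{-1,0,1\}^M$ with at most $3/(\eta^2\rho)$ nonzero entries.*

**Proof** Apply Lemma 1 with $a=\tau+(1-\eta)\rho$ and $b=1/\eta$, so that $k\le3/(\eta^2\rho)$. Put $\alpha=\mu/Z$, where $Z=\gamma\big(t+\frac b{(1-\eta)\rho}\big)$. We have $a+\tau\le\gamma^2$, $\rho\le\gamma^2$ and $2b+2=2b(1+\eta)$. Therefore
$$\mu^TH\mu+\tau t^2+t\le\gamma^2t^2+\frac{2b}{1-\eta}\,t\le Z^2,$$
which is (1). Outside the exceptional set,
$$c(x)\,\mu\cdot F_1(x)-\tau t\ge(1-\eta)\rho t+b=(1-\eta)\bar\gamma Z,$$
which is (2). □

We now want coordinates in which both α and the examples are short. Replacing $H$ by a nearby positive semidefinite matrix is not enough. For instance, the reference points may share a component of length $\sqrt\tau$ that the errors erase from $H$. A new point aligned with this component has similarity about $\sqrt\tau$, far more than τ, to every one of them. We use additional examples to discover such components.

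Fix $N\ge1$ reference points, with $F_1$ and $H$ as above. A symmetric matrix $A$ is *admissible* if $A\succeq I/2$ and every entry of $A-(H+I)$ has absolute value at most τ. Let
$$\mathrm{Box}(x)=\{y\in\mathbb R^N:\|y-F_1(x)\|_\infty\le\tau\}.$$
Let $y_A(x)\in\mathrm{Box}(x)$ minimize $y^TA^{-1}y$ to within an additive η, as computed by a fixed deterministic solver. We say that $A$ *covers* $x$ if
$$y_A(x)^TA^{-1}y_A(x)\le1+2\eta.$$

**Lemma 2.** *For any $N$ reference points and any $\theta\in(0,1)$, using $O(\frac1\theta[N+\ln\frac1\delta])$ unlabeled examples, one can find an admissible matrix that, with probability at least $1-\delta$, covers all of $X$ except mass θ.*

*Remark 2.* The log-determinant potential below is familiar from ellipsoid methods (Tarasov et al., 1988; Makarychev et al., 2022), and the passage from an update bound to a sample bound follows Littlestone (1989). Nikolov et al. (2026) study the related problem of factoring a matrix whose rows arrive online.

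**Proof** For a finite $S\subseteq X$, let $\mathcal A(S)$ consist of the admissible $A$ such that each $x\in S$ has some $y\in\mathrm{Box}(x)$ with $yy^T\preceq A$. The last condition is jointly convex in $(A,y)$, so $\mathcal A(S)$ is convex and compact.

It is also nonempty. Let $H^*=(K(x_i,x_j))_{i,j}$ and $y^*(x)=(K(x,x_i))_i\in\mathrm{Box}(x)$. For every $z\in\mathbb R^N$,
$$(z\cdot y^*(x))^2=\Big(\phi(x)\cdot\sum_iz_i\phi(x_i)\Big)^2\le z^TH^*z.\tag{3}$$
Thus $H^*+I\in\mathcal A(S)$.

Let $\mathrm{opt}(S)$ be the maximum of $\ln\det A$ over $\mathcal A(S)$. Admissible matrices have eigenvalues at least 1/2 and diagonal entries at most 3. Hence $\mathrm{opt}(S)\in[-N\ln2,\,N\ln3]$.

The procedure keeps a set $S$, initially empty, and a matrix $A\in\mathcal A(S)$ with $\ln\det A\ge\mathrm{opt}(S)-\eta^2/18$. It reads examples one at a time. When $A$ fails to cover an example $x$, it adds $x$ to $S$ and recomputes $A$.

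Consider one such update, and let $A'$ attain $\mathrm{opt}(S\cup\{x\})$. Some $y\in\mathrm{Box}(x)$ has $yy^T\preceq A'$. Since $x$ was not covered, $y^TA^{-1}y>1+\eta$. So one of the eigenvalues $\lambda_i$ of $A^{-1/2}A'A^{-1/2}$ exceeds $1+\eta$. Every term in the following sum is nonnegative, and therefore
$$\ln\det\frac{A+A'}2-\frac{\ln\det A+\ln\det A'}2=\sum_i\ln\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ge\frac12\ln\Big(1+\frac{\eta^2}{4(1+\eta)}\Big)\ge\frac{\eta^2}{18}.$$
The midpoint $(A+A')/2$ lies in $\mathcal A(S)$, so its log-determinant is at most $\mathrm{opt}(S)$. Rearranging gives
$$\mathrm{opt}(S\cup\{x\})\le\mathrm{opt}(S)-\eta^2/18.$$
Hence there are at most $L=36N/\eta^2$ updates.

Run the procedure on $\lceil\frac{32}\theta[L+\ln\frac2\delta]\rceil$ examples. By (C), with probability at least $1-\delta/2$, one of the at most $L+1$ matrices it visits leaves mass at most θ/4 uncovered. Test all these matrices on $O(\frac1\theta\ln\frac L\delta)$ fresh examples, and return the one that covers the most. With probability at least $1-\delta/2$, the good matrix misses at most a θ/2 fraction of the test examples, while each matrix with uncovered mass above θ misses more. □

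*Remark 3.* The optimizations above take polynomial time. Before starting, raise τ by $\eta\rho/2$, which multiplies $\bar\gamma$ by $1-\eta$. By (3), the feasible region in the variables $(A,(y_x)_{x\in S})$ then contains a ball of inverse-polynomial radius about $(H^*+I,(y^*(x))_{x\in S})$. The ellipsoid method therefore finds feasible points of the required accuracy (Grötschel et al., 1988). We account for this factor $1-\eta$ in Theorem 3.

The second mapping sends a covered point to a multiple of $A^{-1/2}y_A(x)$. Both $N$ and $1/\theta$ would be of order $1/\varepsilon$ if we used a single matrix. To save examples, we allow a larger uncovered set and repeat the construction on it. Each repetition needs fewer reference points than the one before.

**Theorem 1.** *Suppose $\tau<\gamma^2/2$ and φ has margin γ on $G$. For any integer $J\ge1$, from*
$$n=O\Big(\frac{J^2}{\varepsilon^{1+1/J}}\Big[\frac1\rho+\ln\frac J\delta\Big]\Big)\tag{4}$$
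*unlabeled examples one can construct a mapping $F_2$ into the unit ball of a space of dimension at most $n$ that, with probability at least $1-\delta$, has margin $(1-\eta)^2\bar\gamma/\sqrt J$ on $G$ up to mass $2\varepsilon$. If τ = 0, the case $J=1$ needs only $O(\frac1\varepsilon[\frac1{\gamma^2}+\ln\frac1\delta])$ examples.*

**Proof** Put $\theta=\varepsilon^{1/J}$, $\delta'=\delta/(3J)$, $M=\lceil\frac{8J}\varepsilon[\frac3{\eta^2\rho}+\ln\frac1{\delta'}]\rceil$ and $X_1=X$. For $j=1,\dots,J$, do the following.

1. Draw $M$ fresh examples. The $N_j$ that lie in $X_j$ are the reference points of stage $j$. Give up if $N_j>2\theta^{j-1}M$.
2. Apply Lemma 2 to these points, with parameters $\theta^j$ and $\delta'$, to get a matrix $A_j$.
3. Let $X_{j+1}$ be the set of points of $X_j$ not covered by $A_j$. (If $N_j=0$, all points count as covered.)

Membership in each $X_j$ can be tested using the earlier matrices. The vector $F_2(x)$ has one block of $N_j$ coordinates for each stage. For $x\in X_j\setminus X_{j+1}$, block $j$ equals
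$$\frac{A_j^{-1/2}\,y_{A_j}(x)}{\sqrt{1+2\eta}}$$
and the other blocks are zero. On $X_{J+1}$ we set $F_2=0$. By the definition of covering, $\|F_2(x)\|\le1$.

Condition on the stages before $j$, and suppose that $D(X_j)\le\theta^{j-1}$. Each of the following fails with probability at most $\delta'$.

- Step 1 does not give up. This is a Chernoff bound, as $\theta^{j-1}M\ge8\ln(1/\delta')$.
- $D(X_{j+1})\le\theta^j$, by Lemma 2.
- Some $\alpha_j$ supported on the reference points of stage $j$ satisfies (1), and satisfies (2) on $G\cap X_j$ outside mass $\varepsilon/J$. This is Corollary 2 for the set $G\cap X_j$.

So with probability at least $1-\delta$, all three hold at every stage. Let $v_j=A_j^{1/2}\alpha_j$. Admissibility and (1) give $\|v_j\|^2=\alpha_j^TA_j\alpha_j\le1$. Thus $v=(v_1,\dots,v_J)/\sqrt J$ has length at most 1. If $x\in X_j\setminus X_{j+1}$ satisfies (2) for $\alpha_j$, then because $y_{A_j}(x)\in\mathrm{Box}(x)$,
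$$c(x)\,v\cdot F_2(x)=\frac{c(x)\,\alpha_j\cdot y_{A_j}(x)}{\sqrt{J(1+2\eta)}}\ge\frac{(1-\eta)\bar\gamma}{\sqrt{J(1+2\eta)}}\ge\frac{(1-\eta)^2\bar\gamma}{\sqrt J}.$$
The remaining points of $G$ have mass at most $J\cdot\varepsilon/J+\theta^J=2\varepsilon$.

Stage $j$ uses $M+O(\theta^{-j}[\theta^{j-1}M+\ln\frac1{\delta'}])=O(M/\theta)$ examples, which gives (4). If τ = 0, then (3) shows that $H+I$ covers every point, so step 2 needs no examples. □

## 4. An improved mapping

We next compose $F_2$ with a projection. To keep δ out of the dimension, we first show that one random projection usually works for *all* large-margin labelings at once. This property does not involve the target, so we can test a version of it without labels.

We use Gordon's inequality combined with Gaussian concentration. For this form see Chandrasekaran et al. (2012, Section 3).

**Theorem 2** (Gordon, 1988)**.** *Let Γ be a $d\times N$ matrix with independent $N(0,1)$ entries, and let Ω be a nonempty subset of the unit sphere of $\mathbb R^N$. Put $\omega=\mathbb E\sup_{z\in\Omega}g\cdot z$, where $g$ is a standard Gaussian vector. For every $s\ge0$,*
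$$\Pr\Big[\inf_{z\in\Omega}\|\Gamma z\|<\sqrt d-1-\omega-s\Big]\le e^{-s^2/2}.$$

Let $U$ map $X$ into the unit ball of $\mathbb R^N$, and let Π be a $d\times N$ matrix. Define $U_\Pi(x)=\Pi U(x)/(1+\eta)$ if this vector has length at most 1, and $U_\Pi(x)=0$ otherwise. Call Π *σ-faithful* if the following holds for every labeling of $X$ and every set $G$: if $U$ has margin σ on $G$, then $U_\Pi$ has margin $(1-\eta)^2\sigma$ on $G$ up to mass $2\varepsilon$.

**Lemma 3.** *Let $0<\sigma\le1$ and $d\ge\frac{64}{\eta^2\sigma^2}\ln\frac1\varepsilon$. Then $\Pi=\Gamma/\sqrt d$ is σ-faithful with probability at least $1-2e^{-\eta^2d/8}\ge\frac12$.*

**Proof** Let
$$T=\{\mathbb E_D[h(x)U(x)]:\ |h|\le1/\varepsilon,\ \mathbb E_D|h|\le1\},$$
and put $r=\sqrt{2\ln(1/\varepsilon)}$. For every $z\in T$ and every $g$,
$$g\cdot z\le r+\tfrac1\varepsilon\,\mathbb E_D\big(|g\cdot U(x)|-r\big)_+.$$
A centered Gaussian ξ of variance at most 1 has $\mathbb E(|\xi|-r)_+\le e^{-r^2/2}=\varepsilon$. So the right side, which is nonnegative, has expectation at most $r+1$ over $g$.

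The set $\Omega=\{z/\|z\|:z\in T,\ \|z\|\ge\sigma\}$, if nonempty, therefore has $\omega\le(r+1)/\sigma$. Hence $1+\omega\le4\sqrt{\ln(1/\varepsilon)}/\sigma\le\eta\sqrt d/2$. By Theorem 2 with $s=\eta\sqrt d/2$, except with probability $e^{-\eta^2d/8}$,
$$\|\Pi z\|\ge(1-\eta)\sigma\qquad\text{for all }z\in T\text{ with }\|z\|\ge\sigma.\tag{5}$$
For each $x$, Gaussian concentration gives $\Pr[\|\Pi U(x)\|>1+\eta]\le e^{-\eta^2d/2}$. By Markov's inequality, the set of such $x$ has mass at most ε, except with probability $e^{-\eta^2d/2}/\varepsilon\le e^{-\eta^2d/8}$. Assume that both good events hold.

Suppose $U$ has margin σ on $G$ for a labeling $c'$. We may assume $D(G)\ge\varepsilon$. The set
$$T_G=\{\mathbb E_D[h\,c'\,U]:\ 0\le h\le\mathbf 1_G/\varepsilon,\ \mathbb E_Dh=1\}$$
is a nonempty convex subset of $T$, and all its members have length at least σ. By (5), the closure of $\Pi T_G$ is at distance at least $(1-\eta)\sigma$ from the origin. Let $v$ be the unit vector toward its nearest point. Then $v\cdot\Pi z\ge(1-\eta)\sigma$ for all $z\in T_G$.

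The set $B=\{x\in G:c'(x)\,v\cdot\Pi U(x)<(1-\eta)\sigma\}$ has mass less than ε, since otherwise $h=\mathbf 1_B/D(B)$ would contradict this inequality. Remove $B$ and the points with $\|\Pi U(x)\|>1+\eta$. On the rest of $G$, the mapping $U_\Pi$ has margin $\frac{1-\eta}{1+\eta}\sigma\ge(1-\eta)^2\sigma$. □

Lemma 3 suffices unless δ is exponentially small in $d$. In that case, time polynomial in $1/\delta$ is enough to enumerate all the sparse separators of Corollary 2 and to test a projection against each of them.

**Lemma 4.** *Suppose $U$ has margin σ on $G$. Given σ, a program for $U$, and $O(\frac1\varepsilon\ln\frac1\delta)$ unlabeled examples, one can find a matrix Π with $d=O(\frac1{\sigma^2}\ln\frac1\varepsilon)$ rows such that, with probability at least $1-4\delta$, $U_\Pi$ has margin $(1-\eta)^4\sigma$ on $G$ up to mass $6\varepsilon$. The time is polynomial in $N$, $1/\sigma$, $1/\varepsilon$, $1/\delta$ and the time to evaluate $U$.*

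**Proof** Write $\sigma_i=(1-\eta)^i\sigma$, $d=\lceil\frac{64}{\eta^2\sigma_1^2}\ln\frac1\varepsilon\rceil$ and $\Lambda=\ln(2/\delta)$. If $\Lambda\le\eta^2d/8$, return a random matrix and apply Lemma 3. From now on we may therefore assume
$$\sigma^{-2}\ln(1/\varepsilon)=O(\Lambda).\tag{6}$$

*Lists of separators.* Let $V$ be a computable mapping into a unit ball, and let $s\in\{\sigma,\sigma_3\}$. Consider Corollary 2 for the exact kernel $V(x)\cdot V(y)$, with margin $s$ and a failure probability β satisfying $\ln(1/\beta)=O(\Lambda)$. It uses $M=O(\Lambda/\varepsilon)$ examples. Enumerate the vectors in $\{-1,0,1\}^M$ with at most $k=\lceil3/(\eta s)^2\rceil$ nonzero entries. For each, form the corresponding $\sum_i\alpha_iV(x_i)$, and keep it if its length is at most 1. No labels are used.

Fix any labeling and any set on which $V$ has margin $s$. By (1) and (2), with probability at least $1-\beta$, some member of this list achieves margin $(1-\eta)s$ on that set up to mass ε. By (6), the logarithm of the number of vectors enumerated is at most
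$$k\ln\frac{2eM}k=O\Big(k\ln\frac1\varepsilon\Big)+k\ln\frac\Lambda k=O(\Lambda).$$

*The procedure.* Draw $\lceil\log_2\frac1\delta\rceil$ independent matrices $\Pi_i$ as in Lemma 3. Form a list $\mathcal W$ for $U$, with $s=\sigma$ and $\beta=\delta$. From one new sample, form a list $\mathcal V_i$ for each $U_{\Pi_i}$, with $s=\sigma_3$ and $\beta=\delta/|\mathcal W|$. For $w\in\mathcal W$ and $v\in\mathcal V_i$, define
$$G_w=\{x:|w\cdot U(x)|\ge\sigma_1\},\qquad c_w(x)=\operatorname{sign}(w\cdot U(x)),$$
$$B_i(w,v)=\{x\in G_w:c_w(x)\,v\cdot U_{\Pi_i}(x)<\sigma_4\}.$$
Estimate the masses of these $e^{O(\Lambda)}$ sets on $O(\Lambda/\varepsilon)$ further unlabeled examples. Accept $\Pi_i$ if for every $w\in\mathcal W$ there is a $v\in\mathcal V_i$ for which $B_i(w,v)$ has empirical mass at most $4\varepsilon$. Return any accepted matrix. Since $e^{O(\Lambda)}$ is polynomial in $1/\delta$, the running time is as claimed.

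*Correctness.* Each of the following fails with probability at most δ.

(a) Some $\Pi_i$ is $\sigma_1$-faithful.

(b) For the first such $i$, every $w\in\mathcal W$ has a $v\in\mathcal V_i$ with $D(B_i(w,v))\le3\varepsilon$. Indeed, $U$ has margin $\sigma_1$ on $G_w$ for the labeling $c_w$. Faithfulness gives $U_{\Pi_i}$ margin $\sigma_3$ on a subset that omits mass at most $2\varepsilon$. Apply the list guarantee to this subset, and take a union bound over $w$.

(c) Every set $B_i(w,v)$ of mass at most $3\varepsilon$ has empirical mass at most $4\varepsilon$, and every one of mass above $5\varepsilon$ has empirical mass above $4\varepsilon$. This follows from Chernoff and union bounds.

(d) Some $w^*\in\mathcal W$ satisfies $c(x)\,w^*\cdot U(x)\ge\sigma_1$ on $G$ outside mass ε.

By (a)–(c), some matrix is accepted. By (c), any accepted $\Pi_i$ has a $v$ with $D(B_i(w^*,v))\le5\varepsilon$. The points that satisfy the inequality in (d) lie in $G_{w^*}$ and have $c_{w^*}(x)=c(x)$. So $v$ achieves margin $\sigma_4$ on $G$ up to mass $6\varepsilon$. □

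Our final mapping is $F_3=(F_2)_\Pi$, with Π chosen by Lemma 4.

**Theorem 3.** *Fix $\eta\in(0,\frac12]$. Suppose $P$ has margin γ under $K$ and $|\tilde K-K|\le\tau<\gamma^2/2$. Let $\bar\gamma=\gamma-2\tau/\gamma$, and let $J\ge1$ be an integer. From black-box access to $\tilde K$ and*
$$O\Big(\frac{J^2}{\varepsilon^{1+1/J}}\Big[\frac1{\gamma^2-2\tau}+\ln\frac J\delta\Big]\Big)$$
*unlabeled examples, one can construct $F_3:X\to\mathbb R^d$ with*
$$d=O\Big(\frac J{\bar\gamma^2}\log\frac1\varepsilon\Big)$$
*such that, with probability at least $1-\delta$, $F_3(P)$ has error at most ε at margin $(1-\eta)\bar\gamma/\sqrt J$. If τ = 0, the conclusion for $J=1$ holds with $O(\frac1\varepsilon[\frac1{\gamma^2}+\ln\frac1\delta])$ examples. Constructing and evaluating $F_3$ take time polynomial in $J$, $1/\bar\gamma$, $1/\varepsilon$, $1/\delta$ and the time to compute $\tilde K$.*

**Proof** If τ > 0, first raise it as in Remark 3. Apply Theorem 1, and then apply Lemma 4 to $U=F_2$ and the set on which $F_2$ attains its margin. The exceptional mass is at most $8\varepsilon$, the failure probability is at most $5\delta$, and the margin is at least $(1-\eta)^7\bar\gamma/\sqrt J$. Now replace $\varepsilon,\delta,\eta$ by $\varepsilon/8,\delta/5,\eta/7$. □

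**Corollary 3.** *Fix $\kappa,\zeta>0$, and suppose in addition that $\tau\le(\frac12-\kappa)\gamma^2$. Error ε can be achieved with probability $1-\delta$ in either of the following ways:*

1. *with $O(\varepsilon^{-1-\zeta}[\frac1{\gamma^2}+\ln\frac1\delta])$ examples, dimension $O(\frac1{\gamma^2}\log\frac1\varepsilon)$ and margin $\Omega(\gamma)$;*
2. *with $\tilde O(\frac1{\varepsilon\gamma^2})$ examples, dimension $O(\frac1{\gamma^2}\log^2\frac1\varepsilon)$ and margin $\Omega(\gamma/\sqrt{\log(1/\varepsilon)})$.*

**Proof** Here $\bar\gamma\ge2\kappa\gamma$. Take $J=\lceil1/\zeta\rceil$ or $J=\lceil\ln\frac1\varepsilon\rceil$. □

### 4.1. Two extensions

Theorem 1 and Lemma 4 hold for an arbitrary set $G$, which the procedures never see. So if $P$ only has error $\varepsilon_0$ at margin γ under $K$, Theorem 3 holds with error $\varepsilon_0+\varepsilon$.

The procedures never see $K$ either. The guarantee therefore applies to each target that has margin γ under *some* kernel within τ of $\tilde K$, and that kernel may vary with the target.

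## 5. On the necessity of accuracy γ²/2

Our construction pays for τ twice: once for the error in $\tilde K$, and once for the corrections that we make to it. We now show that the resulting factor 1/2 is inherent. The bound applies to every random mapping whose distribution depends only on $D$ and $\tilde K$, even if both are known completely.

The idea is to build many kernels, each with one extra coordinate that holds arbitrary labels for a small set of points. This coordinate contributes $\pm2\tau$ to the kernel on pairs within the set. If no pair belongs to two sets, then a single function that includes *half* of every contribution is within τ of all the kernels.

For unit vectors $p_x$ and $q_\ell$, call the pair $(x,\ell)$ *near* if $p_x\cdot q_\ell>0.49$, and *tight* if $p_x\cdot q_\ell=1/2$.

**Lemma 5.** *Let $m$ be a sufficiently large multiple of 4, and let $N=\lfloor e^{0.15m}\rfloor$. There are a set $X$ with $|X|\le N$ and unit vectors $(p_x)_{x\in X}$ and $q_1,\dots,q_N$ such that:*

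*(i) for distinct $x,y\in X$, at most one index ℓ is near both;*

*(ii) there are at least $N^{9/8}$ tight pairs.*

**Proof** Draw $N$ vectors $p_x$ and $N$ vectors $q_\ell$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. If distinct $x,y$ are both near distinct $\ell,\ell'$, then
$$\tfrac m4\,(p_x+p_y)\cdot(q_\ell+q_{\ell'})>0.49m.$$
The left side is a sum of $m$ independent variables ξ, each equal to $1$ or $-1$ with probability 1/8 apiece and to 0 otherwise. Since $\mathbb E\,6^\xi=73/48$, this event has probability at most $(\frac{73}{48}\,6^{-0.49})^m\le e^{-0.458m}$. The expected number of such quadruples is at most $N^4e^{-0.458m}=o(N)$. So with probability $1-o(1)$ there are at most $N/2$ of them.

Given $p_x$, the pairs $(x,\ell)$ are tight independently, each with probability
$$\binom m{m/4}2^{-m}\ge\frac{e^{-0.131m}}{m+1}.$$
As $0.15-0.131>0.15/8$, the expected number of tight pairs at $x$ is at least $4N^{1/8}$ for large $m$. By Chernoff and union bounds, with probability $1-o(1)$ every $x$ is in at least $2N^{1/8}$ tight pairs.

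Fix an outcome with both properties, and delete one point $x$ from each offending quadruple. At least $N/2$ points remain, and (i) and (ii) hold. □

Let $C=5\cdot10^4$ and $\gamma\le1/400$, and put
$$\tau_0=\frac{\gamma^2}{2(1-C\gamma^2)}\le\frac{\gamma^2}2+C\gamma^4.$$
A *signing* assigns an arbitrary value $s_\ell(x)\in\{-1,1\}$ to each tight pair. Extend it by setting $s_\ell(x)=\operatorname{sign}(p_x\cdot q_\ell-\frac12)$ on the other near pairs, and $s_\ell(x)=0$ on all remaining pairs. The target $c_\ell$ equals $s_\ell(x)$ if $(x,\ell)$ is near, and equals $-1$ otherwise. With orthonormal vectors $(e_x)_{x\in X}$, define
$$\phi_\ell(x)=\Big(\tfrac12p_x,\ \tfrac12,\ \sqrt{2\tau_0}\,s_\ell(x),\ \sqrt{\tfrac12-2\tau_0s_\ell(x)^2}\;e_x\Big),$$
$$w_\ell=\gamma\Big(200\,q_\ell,\ -100,\ \frac1{\sqrt{2\tau_0}},\ 0\Big).$$
Both are unit vectors, and
$$w_\ell\cdot\phi_\ell(x)=\gamma\big(100(p_x\cdot q_\ell-\tfrac12)+s_\ell(x)\big).$$
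If the pair is not near, this is at most $-\gamma$. If it is near, the first term vanishes or has the sign of $s_\ell(x)$. Hence $c_\ell$ has margin γ under the kernel $K_\ell$ of $\phi_\ell$.

Finally, set $\tilde K(x,x)=1$ and, for $x\ne y$,
$$\tilde K(x,y)=\frac{1+p_x\cdot p_y}4+\tau_0\sum_{j=1}^Ns_j(x)s_j(y).$$
For $x\neq y$ we have $K_\ell(x,y)=\frac{1+p_x\cdot p_y}4+2\tau_0s_\ell(x)s_\ell(y)$. By (i), the sum in $\tilde K$ has at most one nonzero term. It follows that $|\tilde K-K_\ell|\le\tau_0$ for every ℓ.

**Theorem 4.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $\gamma\le1/400$, $\tau\ge\gamma^2/2+C\gamma^4$ and $\varepsilon\le\varepsilon_1$. Then there are $X$, $D$ and $\tilde K$ such that every random mapping $F:X\to\mathbb R^d$ with $d\le\varepsilon^{-1/9}$ fails on some target. That is, some $P=(D,c)$ has margin γ under a kernel within τ of $\tilde K$, and yet*
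$$\Pr_F\big[F(P)\text{ is separable with error at most }\varepsilon\big]<\tfrac12.$$

**Proof** Use the construction above with the largest $m$ for which $N<1/\varepsilon$. For small ε we have $N\ge1/(2\varepsilon)$. Let $D$ be uniform on $X$, so that error at most ε means no error at all. Let $t\in[N^{9/8},N^2]$ be the number of tight pairs. By padding with zeros, we may take $d=\lfloor\varepsilon^{-1/9}\rfloor\le(2N)^{1/9}$.

Call a signing *easy* if there are a mapping $F:X\to\mathbb R^d$, a set $\mathcal I$ of indices accounting for at least $t/2$ tight pairs, and vectors $v_\ell$, such that
$$c_\ell(x)\,v_\ell\cdot F(x)>0\qquad\text{for all }x\in X,\ \ell\in\mathcal I.$$
We count easy signings by the method of Alon et al. (1985). Warren's theorem (1968) says that $r$ quadratic polynomials in $u\le r$ real variables have at most $(8er/u)^u$ sign patterns in $\{-1,1\}^r$.

For fixed $\mathcal I$, the signs on its tight pairs are those of the quadratics $v_\ell\cdot F(x)$. After repeating polynomials and adding unused variables, we can take $r=N^2$ and $u=2Nd$. This gives at most $(4eN)^{2Nd}$ patterns. The other tight pairs can be signed in at most $2^{t/2}$ ways. Hence the number of easy signings is at most
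$$2^N(4eN)^{2Nd}\,2^{t/2}=2^{t/2+O(N^{10/9}\log N)}<2^t$$
for large $N$. Choose a signing that is not easy, and let $\tilde K$ be its similarity function.

Suppose that a random $F$ made each $c_\ell$ separable with probability at least 1/2. Then the indices of the separable targets would account for at least $t/2$ tight pairs in expectation. Some outcome of $F$ would show the signing to be easy, a contradiction. □

Thus for every κ > 0, the conclusions of Corollary 3 fail at $\tau=(\frac12+\kappa)\gamma^2$ once γ is a small enough constant.

At $\tau\ge\gamma^2$, even Corollary 1 has no analogue. Any target $c$ has margin γ under $\phi(x)=(\gamma c(x),\sqrt{1-\gamma^2}\,e_x)$, and this kernel is within $\gamma^2$ of the identity matrix. Take that matrix as $\tilde K$, and let $D$ be uniform. Halfspaces in $\mathbb R^d$ induce only $|X|^{O(d)}$ labelings of $F(X)$. As in the lower bound of BBV, Hoeffding's inequality shows that for a random $c$ they all have error $\frac12-o(1)$, with high probability as $|X|\to\infty$.

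## 6. Conclusions and open problems

We have shown that the conversion of a kernel into $O(\frac1{\gamma^2}\log\frac1\varepsilon)$ large-margin features requires neither exact values nor positive semidefiniteness. It tolerates errors up to any constant fraction of $\gamma^2/2$, and this threshold is correct up to a factor $1+O(\gamma^2)$. The confidence parameter need affect only the sample size and the running time.

For τ > 0 we do not obtain the sample size of BBV together with margin Ω(γ). Whether the trade-off governed by $J$ is necessary is the main question left open. We also do not know whether $\gamma-2\tau/\gamma$ is the best margin attainable as τ approaches the threshold, or what the right exponent of $1/\varepsilon$ is above it. Finally, Lemma 4 makes real use of time polynomial in $1/\delta$. It would be interesting to obtain a dimension independent of δ in time polynomial in $\log(1/\delta)$.
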